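# What Grammars of Finite Variable Formulas Can Fit: An Exact Characterization for Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the sets of positive examples that a fixed regular tree grammar of finite variable formulas can fit. The finite sets $S$ of words that a grammar can fit form a class closed under subsets. By the tree automata of Krogmeier and Madhusudan, this class is decidable in time $2^{O(\sum_{w\in S}|w|^d)}$ for some $d$. We prove the converse: every nonempty class with these two properties is exactly the class of languages defined by the sentences of one first-order grammar with $d+2$ variables. We obtain corresponding characterizations for positive examples over arbitrary relational signatures, for second-order logic, and for synthesizing recursive terms from input-output examples over words. It follows that recursion can be eliminated from grammars, at the cost of more variables, without changing which positive samples they fit. It also follows that the variable hierarchy for grammars is infinite even over words, and that fixed grammars admit no complexity dichotomy.

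## 1 Introduction

Grammars are a common way to specify hypothesis classes in symbolic learning. Krogmeier and Madhusudan [13] showed that exact learning is decidable for regular tree grammars over $\mathsf{FO}(k)$, first-order logic with $k$ variables, and over its extensions with recursion. They also proved EXPTIME-hardness for each fixed $k>4$, with the grammar as part of the input.

Hardness shows that some instances are difficult. It leaves open which hypothesis classes grammars describe, and whether these classes have structure that a better learner could exploit. One might expect a good deal of structure. A regular grammar has finite memory, it cannot force two large subformulas to be equal, and its sentences see one example at a time. We show that for positive examples there is no structure beyond what the automata already reveal.

*A Converse to the Automata Construction.* Call a finite set $S$ of words *realizable* by a grammar if some sentence of the grammar holds on all of $S$. Subsets of realizable sets are realizable. The method of [13] takes a product of one automaton per example, so it decides realizability in time
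$$2^{O\left(\sum_{w\in S}|w|^d\right)}$$
for some $d$. Our main theorem says that these two conditions are also sufficient. For every nonempty class $K$ that meets them, one grammar over $\mathsf{FO}(d+2)$ has sentences that define exactly the members of $K$.

*Examples That Do Not Know Their Sample.* As in [13], a sentence spells out a computation and each example checks part of the tape. A reduction chooses the sample, so it can ensure that every part is checked. Our grammar must be right on all samples at once, and no example knows which others are present. We therefore make the examples force the sentence to contain a computation in which they are the only participants. This is the main new idea.

*Definitions, Recursion, and Terms.* With nonrecursive definitions the characterization is exact at each level: $k\ge2$ variables correspond to the exponent $d=k$. Over unordered structures it holds with words replaced by codes of their $k$-variable types. In particular, grammars with and without least fixed points have the same classes of realizable positive samples. For recursive terms over words, which may be undefined, we characterize the solvable sets of input-output examples completely.

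*Lower Bounds.* No fixed number of variables suffices for grammars over words, even when each of their sentences is equivalent to a two-variable sentence. Every nontrivial problem in EXPTIME is polynomial-time equivalent to separability for a fixed three-variable grammar. Finiteness of VC dimension is undecidable for three-variable grammars over words. We also show that the time bound above cannot be relaxed to EXPTIME, and that $d+2$ is optimal unless a certain simulation of time by space is possible.

## 2 Examples

### 2.1 Example 1: Codes and Independent Sets

A finite set of binary words is a *code* if no word has two different factorizations over it. Subsets of codes are codes, and the Sardinas–Patterson test recognizes codes in polynomial time. Theorem 5 therefore gives a three-variable grammar whose sentences define precisely the finite codes. The same holds for the sets of equal-length words that are linearly independent over $\mathbb F_2$. In both cases a violation can involve arbitrarily many words, although a sentence is evaluated on one word at a time.

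### 2.2 Example 2: An Absent Participant

Here is a natural attempt at a grammar for a class $K$. A sentence lists some words and then gives a computation showing that the list belongs to $K$. Each listed word checks its own block of the tape, and unlisted words make the sentence false.

This is unsound. Given any set $S$, a sentence can list $S$ and one more word $z$, and then jump illegally to the accepting state inside the block of $z$. Only $z$ notices, so the sentence is true on all of $S$.

Our sentences will contain a separate computation for every nonempty subset of the list. No example can verify that all subsets occur. It will be enough for each example to verify that it is never skipped.

## 3 Background

### 3.1 Logic

Signatures are finite and, except in §7, relational. Equality is available. Structures are finite and nonempty. A word $w\in\Sigma^+$ of length $n$ is the structure on $\{0,\dots,n-1\}$ with the order $<$ and a unary relation $P_\sigma$ for each $\sigma\in\Sigma$. We order words by $\prec$, first by length and then lexicographically.

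The logic $\mathsf{FO\text{-}LFP}(k,k')$ of [13] extends $\mathsf{FO}(k)$ with $k'$ reusable relation symbols and formulas
$$\mathsf{let}\ P(\bar x)=_{\mathsf{lfp}}\psi\ \mathsf{in}\ \varphi .$$
The variables $\bar x$ are distinct and include the free variables of $\psi$. The body $\psi$ contains no $\mathsf{let}$ and is positive in $P$. We write $\mathsf{FO\text{-}DEF}(k,k')$ for the fragment in which $P$ never occurs in its own body.

### 3.2 Grammars and Tree Automata

A *grammar* is a regular tree grammar $G$ whose language $L(G)$ is a nonempty set of well-formed sentences (closed terms in §7). Abbreviations such as $\to$ and $\mathsf{false}$ are expanded as usual. Any first-order grammar can be put in negation normal form by recording polarity in its nonterminals.

A deterministic top-down tree automaton has a partial transition function, which maps a state and an $r$-ary symbol to an $r$-tuple of states. It accepts a tree if the transition is defined at every node.

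### 3.3 Machines on a Ring

A *ring* is a circular tape whose head advances one cell at every step. A linear-space Turing machine, deterministic or alternating, can be run on a ring consisting of its input cells. To do so, enlarge the alphabet and mark the first cell and the simulated head. A left move is simulated by one revolution that shifts the contents forward under the head mark.

We use the theorem of Chandra, Kozen and Stockmeyer [5] that $\mathrm{DTIME}(2^{O(n)})=\mathrm{ASPACE}(O(n))$.

## 4 Realizable Classes

Let $\mathrm{Real}(G)$ be the class of finite sets $S$ of structures such that some sentence in $L(G)$ holds on every member of $S$. We consider only words unless we say otherwise. Let $\mathrm{Con}(G)$ be the class of languages $\{w\in\Sigma^+: w\models\varphi\}$ with $\varphi\in L(G)$.

A class of finite sets is *hereditary* if it contains $\varnothing$ and is closed under subsets. For an integer $d\ge1$, put
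$$\|S\|_d=\sum_{w\in S}|w|^d .$$
Let $\mathsf{HE}_d$ consist of the hereditary classes of finite sets of words for which membership of a nonempty set $S$, given as a list, is decidable in time $2^{O(\|S\|_d)}$.

**Table 1.** Summary of the characterizations. The parameters $k,k'$ range over all values, except that $k$ is fixed in the second row.

| Grammars over | Examples | Classes obtained | Theorem |
|---|---|---|---|
| $\mathsf{FO}(k)$ or $\mathsf{FO\text{-}LFP}(k,k')$ | positive words | $\bigcup_d\mathsf{HE}_d$ | 5 |
| $\mathsf{FO\text{-}DEF}(k,k')$, $k\ge2$ | positive words | $\mathsf{HE}_k$ | 6 |
| $\mathsf{FO}(k)$ or $\mathsf{FO\text{-}LFP}(k,k')$ | positive structures | as in the first row, on type codes | 8 |
| recursive terms | word–position pairs | as in the first row, with every set a partial function | 9 |
| $\mathsf{SO}(k,k')$ | positive structures | hereditary, isomorphism-invariant, doubly exponential time | 15 |

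The necessary conditions come from the method of [13]. We give the argument with the cost of each example made explicit.

**Lemma 1.** *If $G$ is over $\mathsf{FO\text{-}LFP}(k,k')$, then $\mathrm{Real}(G)\in\mathsf{HE}_{2k}$. If $G$ is over $\mathsf{FO\text{-}DEF}(k,k')$ or $\mathsf{FO}(k)$, then $\mathrm{Real}(G)\in\mathsf{HE}_k$.*

*Proof.* Heredity is immediate. Fix an example of size $n$. An *environment* $E$ interprets the definable symbols, and a *table* $T$ gives a truth value for each variable assignment. Both take $O(n^k)$ bits.

We build a nondeterministic tree automaton whose states are lists of at most $n^k$ pairs $(E,T)$. Each pair asserts that the current subformula has table $T$ under $E$. At atoms, connectives and quantifiers these assertions are checked locally, with the same environments at the children.

A node $\mathsf{let}\ P$ lies outside all bodies and carries a single pair $(E,T)$. Its body carries pairs $(E[P\mapsto R_j],T_j)$ for $0\le j<n^k$, where $R_0=\varnothing$ and $R_{j+1}$ is the relation described by $T_j$. Thus $R_{n^k}$ is the least fixed point. The other child carries $(E[P\mapsto R_{n^k}],T)$. The root must carry the all-true table.

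The automaton accepts exactly those well-formed sentences that are true in the example. Its states have $O(n^{2k})$ bits. Without recursion one pair suffices, giving $O(n^k)$ bits. Take the product over the examples and the grammar, and test emptiness in time polynomial in the size of the product. ∎

## 5 Realizing Hereditary Classes in First-Order Logic

Fix $K\in\mathsf{HE}_d$. We first realize $K$ by a family of tree automata (§5.1) and then translate that family into a single grammar (§5.2).

### 5.1 Automata for Checking Membership Jointly

A *$d$-monitor* is a family $(D_w)_{w\in\Sigma^+}$ of deterministic top-down tree automata over one finite ranked alphabet, subject to two conditions. The states of $D_w$ are strings of length $O(|w|^d)$. One Turing machine, given $w$, computes the initial state and the transitions of $D_w$ in space $O(|w|^d)$.

Put $\mathrm{Acc}(t)=\{w: D_w\text{ accepts }t\}$. We construct a $d$-monitor whose sets $\mathrm{Acc}(t)$ are exactly the members of $K$.

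Give each word the block $b(w)=\#\,w\,\square^{|w|^d-|w|}$. By §3.3 there is an alternating ring machine $N$ that, for $w_1\succ\dots\succ w_m$, accepts $b(w_1)\cdots b(w_m)$ if and only if $\{w_1,\dots,w_m\}\in K$. We may assume that each state of $N$ is existential, universal or accepting, and that there are two moves for each nonaccepting state and scanned letter. Acceptance means that a finite accepting computation tree exists.

**Alphabet.** There are three *selection symbols*:

- $\mathsf{stop}$ is a leaf.
- $\mathsf{inner}$ has a child for each letter of $\Sigma$.
- $\mathsf{word}$ has a child for each letter and two further children, *more* and *run*.

A path through these symbols spells a sequence of *names*. A letter edge extends the current name, and a *more* or *run* edge completes it.

The *computation symbols* are a leaf $\mathsf{acc}$, unary symbols $\mathsf{one}_{a,i}$ and binary symbols $\mathsf{both}_a$. Here $a$ is the letter claimed to be scanned and $i$ selects a move. There are also unary *announcement symbols* $\langle$, $\rangle$ and $\sigma\in\Sigma$.

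**States.** The automaton $D_w$ is *waiting*, *enrolled* or *running*, or it is in a state $\top$ that accepts every tree. It stores a bit *first*, the current name $u$, and a name *next*. Names are truncated to $|w|+1$ letters, which is enough to compare them with $w$. When running, it also stores a state of $N$, the contents of its own block, and the head position if it *holds* the head. All of this takes $O(|w|^d)$ space.

**Initial state.** The automaton is waiting, $u$ is empty, and *first* is true.

**Transitions.** A waiting automaton allows only selection symbols. It makes two demands.

- If $u$ is a proper prefix of $w$, the symbol must be $\mathsf{inner}$ or $\mathsf{word}$.
- If $u=w$, the symbol must be $\mathsf{word}$.

When the name $w$ is completed, it becomes enrolled. When a name $u\succ w$ is completed by *more*, it sets *first* to false and keeps waiting, with an empty name. After any other completion it enters $\top$.

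An enrolled automaton allows exactly the selection symbols. It stores in *next* the first name completed after $w$, or the empty word if $w$ was completed by *run*. At the first *run* edge, which may be the edge that completed $w$, it starts running with the initial state of $N$ and the block $b(w)$. It holds the head, on the first cell of its block, exactly if *first* is true.

A running automaton rejects selection symbols and obeys three rules.

1. At $\mathsf{acc}$, $\mathsf{one}_{a,i}$ or $\mathsf{both}_a$, its state of $N$ must be accepting, existential or universal, respectively. At each child it updates that state by the corresponding move on $a$.
2. If it holds the head, it rejects announcement symbols. At $\mathsf{one}_{a,i}$ or $\mathsf{both}_a$ it checks that $a$ is scanned, rewrites the cell and advances. On leaving its last cell it releases the head and demands that the following symbols be exactly $\langle\mathit{next}\rangle$.
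3. At the end of an announcement $\langle v\rangle$ it takes the head, on its first cell, if $v=w$, or if $v$ is empty and *first* is true.

For $w_1\succ\dots\succ w_m$, consider the path
$$w_1\ \mathit{more}\ w_2\ \mathit{more}\ \cdots\ w_m\ \mathit{run}. \tag{1}$$
At its end every $D_{w_i}$ is running. The bit *first* is true only for $i=1$. The name *next* is $w_{i+1}$ for $i<m$ and is empty for $i=m$.

**Lemma 2.** *From their states at the end of (1), the automata $D_{w_1},\dots,D_{w_m}$ accept a common tree if and only if $\{w_1,\dots,w_m\}\in K$.*

*Proof.* Take a commonly accepted tree. Call a node *synchronized* if all $m$ automata store the same state of $N$, exactly one holds the head, and none is demanding an announcement. Their blocks then describe a configuration of $N$. The root is synchronized and describes the initial configuration.

At a synchronized node the holder forces a computation symbol with the correct scanned letter. So all the automata apply the correct move. If the head stays in its block, each child is synchronized. If it leaves the block of $w_i$, then $D_{w_i}$ forces the announcement of its *next*. By rule 3, exactly the owner of the cyclically following block then takes the head, and we reach a synchronized node.

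The synchronized nodes thus form a computation tree of $N$. It is finite, and rule 1 makes its leaves accepting.

Conversely, write down an accepting computation tree. Insert the appropriate announcement whenever the head leaves a block, using the empty name for a return to the first block. All three rules are obeyed. ∎

**Lemma 3.** *The sets $\mathrm{Acc}(t)$, for finite trees $t$, are exactly the members of $K$.*

*Proof.* Let $S=\mathrm{Acc}(t)$. For $w\in S$, the two demands imply that the letter path $w$ from the root exists and ends at a $\mathsf{word}$ node. Hence $S$ is finite. If $S$ is empty, it belongs to $K$. Otherwise list it as $w_1\succ\dots\succ w_m$.

We claim that $t$ contains the path (1). Suppose it contains the part preceding $w_i$. Every name completed on that part exceeds $w_i$, so $D_{w_i}$ is still waiting, with an empty name. Its demands force the letter path $w_i$ to continue from there and to end at a $\mathsf{word}$ node. That node has both a *more* child and a *run* child. The claim follows by induction, and Lemma 2 gives $S\in K$.

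Conversely, let $S\in K$. For each strictly decreasing sequence $\bar v$ of members of $S$ we define a tree $t(\bar v)$. Let $V$ be the set of members of $S$ smaller than every entry of $\bar v$. The node at letter path $u$ is

- $\mathsf{word}$ if $u\in V$;
- $\mathsf{inner}$ if $u\notin V$ but $u$ is a prefix of a member of $V$;
- $\mathsf{stop}$ otherwise.

At a $\mathsf{word}$ node $u$, the *more* child is $t(\bar v,u)$. The *run* child is a tree given by Lemma 2 for the sequence $(\bar v,u)$, which exists because $K$ is hereditary. The recursion terminates because the sequences decrease. Let $t$ be the tree for the empty sequence.

If $w\notin S$, the letter path $w$ does not lead to a $\mathsf{word}$ node of $t$, so $D_w$ rejects. Now let $w\in S$. Whenever $D_w$ enters $t(\bar v)$ waiting, $w$ belongs to the corresponding set $V$, so its demands are met. It enters each *run* child either in state $\top$ or as a participant in Lemma 2, and it accepts in both cases. Hence $\mathrm{Acc}(t)=S$. ∎

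### 5.2 A Grammar for the Monitor

The truth of a formula does not let us test a stored value and then continue with the same subformula in each case, since that would duplicate the subformula. Instead, the formula will state which letter is scanned and which word this statement concerns.

**The machine.** By §3.3, the monitor is implemented by one deterministic machine $M$. For a word $w$ of length $n$, it uses a ring of $\ell=n^d$ cells and starts in the configuration $(q_0,w\square^{\ell-n})$. Let $Q$ be its control states, $\Gamma$ its alphabet, and $\mu$ its partial transition function. When $\mu(q,a_0)=(q',b)$, a *tick* is the step
$$(q,\ a_0a_1\cdots a_{\ell-1})\ \longrightarrow\ (q',\ a_1\cdots a_{\ell-1}b).$$

The machine first computes the initial state of $D_w$ and records in its control which symbols have a transition from that state. It is then *ready*, and $\mu$ is undefined on ready control states.

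For an $r$-ary symbol $f$, a partial map $\rho_f:Q\rightharpoonup Q^r$ is defined exactly on the ready control states that record a transition for $f$. When restarted in $\rho_f(q)_i$, the machine computes the state of $D_w$ at the $i$th child and becomes ready again in the same way.

**Tokens.** Identify the set of *colors* $Q\times\Gamma\times\{0,1\}$ with $\{0,\dots,c-1\}$. The last component of a color is its *flag*. Call a word *long* if $n\ge c$ and *short* otherwise. For now we consider long words.

We use the variables $x_1,\dots,x_d,y,z$. The tuple $\bar x$ is a cell number in base $n$, most significant digit first, and $y$ is a color. A configuration $\kappa=(q,a_0\cdots a_{\ell-1})$ has the *tokens* $(p,(q,a_p,0))$ for $0\le p<\ell$. For a formula $\psi(\bar x,y)$, write $\kappa\Vdash\psi$ if $\psi$ holds at every token of $\kappa$.

Each fixed position is definable from $<$ with two variables, and successor is definable with three. Hence any fixed relation between colors, and the cyclic predecessor relation, can be written with the available variables.

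For $v\in\{x_1,\dots,x_d,y\}$ and a formula $\eta(\bar x,y,z)$, put
$$[v:\eta]\,\psi\ \equiv\ \forall z\,\bigl(\eta\to\forall v\,(v=z\to\psi)\bigr).$$
If $\eta$ determines $z$ uniquely, this evaluates $\psi$ after assigning that value to $v$. Each of $\eta$ and $\psi$ occurs once.

**Addresses.** Let $F(z)$ say that $z$ is a color with flag 1. Put $\omega_\sigma\equiv P_\sigma(x_1)\wedge\neg\mathrm{last}(x_1)$. For each $\sigma\in\Sigma$, a nonterminal $W$ has the productions
$$W\to\bigl(P_\sigma(x_1)\wedge\mathrm{last}(x_1)\bigr)\leftrightarrow F(z),$$
$$W\to\Bigl(\omega_\sigma\wedge\exists y\bigl(\mathrm{succ}(x_1,y)\wedge\exists x_1(x_1=y\wedge W)\bigr)\Bigr)\vee\bigl(\neg\omega_\sigma\wedge\neg F(z)\bigr).$$
The letters used in a derivation spell a word $u$. Call the derived formula $\theta_u(x_1,z)$. By induction on $|u|$, it says that $F(z)$ holds if and only if the suffix of $w$ starting at $x_1$ equals $u$.

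**Ticks.** For $u\in\Sigma^+$ and $a\in\Gamma$, the formula $\mathrm{Tick}_a[\theta_u,\psi]$ performs the following operations on a token and then evaluates $\psi$. Assignments use $[v:\eta]$, and the check is a conjunct. Below, $q$ is the control state in the token's color.

1. Replace $y$ by the unique color $z$ that has the same state and letter and satisfies $\exists x_1(\mathrm{first}(x_1)\wedge\theta_u)$. The flag is now 1 exactly if $w=u$.
2. If the flag is 1, check that $\mu(q,a)$ is defined and that, if $\bar x=\bar 0$, the token's letter is $a$.
3. If the flag is 1 and $\mu(q,a)=(q',b)$, change the state to $q'$. If also $\bar x=\bar0$, change the letter to $b$.
4. For $i=1,\dots,d$ in this order, replace $x_i$ by its cyclic predecessor if the flag is 1 and $x_{i+1},\dots,x_d$ are all zero. When the flag is 1, this subtracts one from the cell number modulo $\ell$.
5. Reset the flag to 0.

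The case distinctions in the assignments are made inside the formulas $\eta$. So $\theta_u$ and $\psi$ occur once each, and the rest of the formula depends only on $a$.

For an $r$-ary symbol $f$, the formula $\mathrm{Node}_f[\psi_1,\dots,\psi_r]$ is a conjunction. One conjunct checks that $\rho_f(q)$ is defined. For each $i$, a further conjunct changes the token's state to $\rho_f(q)_i$ and evaluates $\psi_i$.

**Lemma 4.** *Let $w$ be long and let $\kappa=(q,a_0\cdots a_{\ell-1})$.*

1. *If $u\ne w$, then $\kappa\Vdash\mathrm{Tick}_a[\theta_u,\psi]$ if and only if $\kappa\Vdash\psi$.*
2. *$\kappa\Vdash\mathrm{Tick}_a[\theta_w,\psi]$ if and only if $a=a_0$, there is a tick $\kappa\to\kappa'$, and $\kappa'\Vdash\psi$.*
3. *$\kappa\Vdash\mathrm{Node}_f[\psi_1,\dots,\psi_r]$ if and only if $\rho_f(q)$ is defined and $(\rho_f(q)_i,a_0\cdots a_{\ell-1})\Vdash\psi_i$ for all $i$.*

*Proof.* If $u\neq w$, all flags stay 0, the check passes, and no token changes. If $u=w$, all flags become 1. The check then passes at every token exactly when $a=a_0$ and $\mu(q,a)$ is defined. In that case operations 3–5 map the tokens of $\kappa$ onto those of $\kappa'$. The last item holds because all tokens carry the same control state. ∎

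**The grammar.** Introduce the productions
$$X\to\mathrm{Tick}_a[W,X]\ \mid\ \mathrm{Node}_f[X,\dots,X]$$
for all $a$ and $f$. The *skeleton* of a derivation from $X$ is the tree obtained by erasing ticks and replacing each $\mathrm{Node}_f$ by $f$.

For a set $Z$ of short words, let $X_Z$ allow just those derivations whose skeleton is accepted by every $D_w$ with $w\in Z$. This is done by indexing $X$ with the states of a finite product automaton. Let $\chi_w$ be a two-variable sentence defining the word $w$. Let $\mathrm{init}(\bar x,y)$ define the tokens of the initial configuration: the letter in cell $\bar x$ is the letter of $w$ at $x_d$ if $x_1,\dots,x_{d-1}$ are zero, and is $\square$ otherwise.

For each of the finitely many sets $Z$, the start symbol of $G$ has the production
$$\bigvee_{w\in Z}\chi_w\ \vee\ \bigl(\text{“}n\ge c\text{”}\wedge\forall\bar x\,\forall y\,(\mathrm{init}\to X_Z)\bigr).$$

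**Theorem 5.** *For every $K\in\mathsf{HE}_d$ there is a grammar $G$ over $\mathsf{FO}(d+2)$ with $\mathrm{Con}(G)=\mathrm{Real}(G)=K$. Consequently, the following are equivalent for a class $K$ of finite sets of words:*

1. *$K\in\mathsf{HE}_d$ for some $d$;*
2. *$K=\mathrm{Real}(G)$ for a grammar over some $\mathsf{FO}(k)$;*
3. *$K=\mathrm{Real}(G)$ for a grammar over some $\mathsf{FO\text{-}LFP}(k,k')$.*

*Proof.* Take a sentence of $G$, derived with the set $Z$ and skeleton $t$. A short word that satisfies it belongs to $Z\subseteq\mathrm{Acc}(t)$.

Suppose a long word $w$ satisfies it, and apply Lemma 4 down the derivation. The ticks addressed to $w$ are steps of $M$, and the other ticks have no effect. At each $\mathrm{Node}_f$ the machine is ready. Since $M$ is deterministic and stops when ready, it then holds the state of $D_w$ at that node of $t$, and this state has a transition for $f$. So $w\in\mathrm{Acc}(t)$.

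The sentence therefore defines a subset of $\mathrm{Acc}(t)$. This subset belongs to $K$ by Lemma 3 and heredity.

Conversely, let $S\in K$ and choose $t$ with $\mathrm{Acc}(t)=S$. Let $Z$ be the set of short words in $S$. Above each node of $t$, and for each of the finitely many long words $u\in S$, insert the ticks that $M$ needs on $u$ to become ready there. By Lemma 4 the resulting sentence holds on $S$. By the first part it holds on no other word.

Thus $\mathrm{Con}(G)=K$, and heredity gives $\mathrm{Real}(G)=K$. Lemma 1 completes the equivalence. ∎

The grammar can be computed from $d$ and a clocked machine for $K$. Its behavior on labeled samples is also determined: it separates $(\mathit{Pos},\mathit{Neg})$ exactly when $\mathit{Pos}\in K$ and $\mathit{Pos}\cap\mathit{Neg}=\varnothing$.

## 6 Realizable Classes with Definitions and Least Fixed Points

### 6.1 Nonrecursive Definitions

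With definitions, a formula can store a configuration and inspect it. We use this to remove the two extra variables.

Let $k\ge2$ and $K\in\mathsf{HE}_k$, and take the machine $M$ of §5.2 with $d=k$. This time the cells stay fixed and the head moves. A configuration is stored in the following relations:

- a $k$-ary relation $T_a$ for each letter $a$, containing the cells that hold $a$;
- singleton sets $H_1,\dots,H_k$, giving the digits of the head position;
- a set $C_q$ for each control state, which is full for the current state and empty otherwise.

Put $\mathrm{at}(\bar x)\equiv\bigwedge_iH_i(x_i)$. Exactly one of the sentences $\exists\bar x\,(C_q(x_1)\wedge\mathrm{at}(\bar x)\wedge T_a(\bar x))$ holds, and we define the next configuration by cases on these.

If $\mu(q,a)$ is undefined, nothing changes. If $\mu(q,a)=(q',b)$, the state becomes $q'$, the relation $T_b$ becomes $T_b\vee\mathrm{at}$, and every other $T_e$ becomes $T_e\wedge\neg\mathrm{at}$. The digit $H_i$ advances cyclically if every $H_j$ with $j>i$ contains the last position. With $B(x)\equiv\exists y\,(H_i(y)\wedge y<x)$, the advanced digit is defined in two variables by
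$$\bigl(B(x)\wedge\neg\exists y\,(y<x\wedge B(y))\bigr)\ \vee\ \bigl(\mathrm{first}(x)\wedge\neg\exists y\,B(y)\bigr).$$

So the new relations are $\mathsf{FO}(k)$-definable from the old ones. We define them into spare symbols and copy them back. This gives a fixed sequence $\mathit{tick}$ of nonrecursive definitions. Similar sequences $\mathit{init}$ and $\mathit{restart}_{f,i}$ set the initial configuration and apply $\rho_f(\cdot)_i$. The grammar starts with $\mathsf{let}\ \mathit{init}\ \mathsf{in}\ X$ and has the productions
$$X\to\mathsf{let}\ \mathit{tick}\ \mathsf{in}\ X\ \ \Big|\ \ \text{“}\rho_f\text{ is defined”}\wedge\bigwedge_i\bigl(\mathsf{let}\ \mathit{restart}_{f,i}\ \mathsf{in}\ X\bigr).$$

**Theorem 6.** *Fix $k\ge2$. A class of finite sets of words equals $\mathrm{Real}(G)$ for a grammar over $\mathsf{FO\text{-}DEF}(k,k')$, for some $k'$, if and only if it belongs to $\mathsf{HE}_k$.*

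*Proof.* Necessity is Lemma 1. In the grammar above, a word that satisfies a sentence with skeleton $t$ passes the test at every node, so it belongs to $\mathrm{Acc}(t)$. Conversely, $\mathrm{Acc}(t)$ is finite and ticks leave ready configurations unchanged. With enough ticks above each node, the sentence therefore defines all of $\mathrm{Acc}(t)$. Lemma 3 and heredity give $\mathrm{Con}(G)=\mathrm{Real}(G)=K$. ∎

### 6.2 Arbitrary Structures

Fix a relational signature $\tau$, and let $\mathrm{Real}(G)$ now range over $\tau$-structures. The *$k$-types* of $A$ are the classes of $k$-tuples that satisfy the same $\mathsf{FO}(k)$ formulas. We use two facts about ordinary least fixed point logic (LFP) on finite structures.

- For each $k$, one LFP formula defines in every $\tau$-structure a total preorder on $k$-tuples whose classes are the $k$-types [2, 6, 7].
- Every LFP formula is equivalent to some $\alpha(\bar v,P)$, where $P$ is the least fixed point of some $\theta(\bar u,P)$ without further parameters, and both $\alpha$ and $\theta$ are first-order and positive in $P$ [9].

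If $A$ has $s$ types, its *type code* $I_k(A)$ is a word of length $s^2$. Its positions are the pairs $(\beta,\gamma)$ of types, in lexicographic order. The letter at $(\beta,\gamma)$ records

- the atomic formulas true in $\beta$;
- the indices $i$ for which some tuples in $\beta$ and $\gamma$ agree outside coordinate $i$;
- the maps $\pi:\{1,\dots,k\}\to\{1,\dots,k\}$ for which some $\bar a\in\beta$ has $\bar a\circ\pi\in\gamma$.

Every $2k$-tuple of $A$ represents a position. Equality, order and the letter predicates of $I_k(A)$ are LFP-definable on these representatives, and so are their negations.

**Lemma 7.** *For each LFP formula $\xi(\bar v)$ there is a regular set of first-order formulas, over finitely many variables, each of which implies $\xi$ on finite structures. On any given finite set of structures, one of them is equivalent to $\xi$.*

*Proof.* Take $\alpha$ and $\theta$ as above. In both, replace each atom $P(\bar t)$ by
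$$\exists\bar u'\,\bigl(\bar u'=\bar t\wedge\exists\bar u\,(\bar u=\bar u'\wedge Y)\bigr),$$
where $\bar u'$ is one fresh tuple and $Y$ is a nonterminal. Start from $\alpha[Y]$ and use the productions $Y\to\mathsf{false}\mid\theta[Y]$. By monotonicity, every formula derived from $Y$ defines a subset of the least fixed point. Unfolding uniformly to depth $j$ gives the $j$th stage. For large $j$, this stage is the fixed point on each of the given structures. ∎

**Theorem 8.** *The following are equivalent for a class $K$ of finite sets of $\tau$-structures.*

1. *$K$ is hereditary, and for some $k$ and $d$ an algorithm given only $V=\{I_k(A):A\in S\}$ decides whether $S\in K$ in time $2^{O(\|V\|_d)}$.*
2. *$K=\mathrm{Real}(G)$ for a grammar over some $\mathsf{FO}(k)$.*
3. *$K=\mathrm{Real}(G)$ for a grammar over some $\mathsf{FO\text{-}LFP}(k,k')$.*

*Proof.* (1⇒2) Put a clock on the algorithm, so that it meets its time bound on all sets of words. Let $K'$ consist of the finite sets of words all of whose nonempty subsets it accepts. A set $V$ has at most $2^{\|V\|_d}$ subsets, so $K'\in\mathsf{HE}_d$. Since $K$ is hereditary, $S\in K$ if and only if $I_k(S)\in K'$.

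Take a grammar $G'$ for $K'$ from Theorem 5, in negation normal form. Replace each variable by a block of $2k$ variables. Replace each literal by a nonterminal generating the formulas that Lemma 7 provides for its LFP definition. Call the result $G$.

Each sentence $\tilde\varphi$ of $G$ comes from a sentence $\varphi$ of $G'$. By monotonicity, $A\models\tilde\varphi$ implies $I_k(A)\models\varphi$. For a given $\varphi$ and finite $S$, some choice of $\tilde\varphi$ makes the converse hold on $S$ too. Hence $S\in\mathrm{Real}(G)$ if and only if $I_k(S)\in K'$.

(2⇒3) is immediate.

(3⇒1) The $\mathsf{FO}(k)$-definable relations on a fixed structure are closed under Boolean operations, quantification and substitution of variables. For substitution, note that every map on variables is a composition of permutations and single identifications. Permutations are handled by renaming, and identifications by $\exists x_j(x_j=x_i\wedge\cdot)$.

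By induction, every table and every stage that arises when a sentence of $G$ is evaluated on $A$ is a union of $k$-types. Here relations of smaller arity are padded with dummy coordinates. Each chain of stages therefore stabilizes within $s$ steps, and $I_k(A)$ specifies all the operations on sets of types. The automaton of Lemma 1 can thus be built from $I_k(A)$ alone, with states of $O(s^2)$ bits. Taking the product over the distinct codes gives (1) with $d=1$. ∎

In particular, every grammar with least fixed points has a first-order counterpart that fits exactly the same positive samples. Direct unfolding does not prove this. It would copy a synthesized body of unbounded size, and a regular grammar cannot keep the copies equal. In Lemma 7 the body is fixed.

## 7 Term Synthesis

Heredity and the time bound do not characterize the *labeled* samples that sentences can fit. Take a language $L$ in $\mathrm{DTIME}(2^{O(n)})$ but not in P. The labeled samples consistent with $L$ meet both conditions. In a grammar that fits exactly these samples, every sentence would define $L$. This is impossible, since $\mathsf{FO\text{-}LFP}$ sentences define languages in P.

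The obstacle is that a sentence must classify every input. It disappears for the logic $\mathsf{FO\text{-}LFP\text{-}FUN}$ of [13], which adds if-then-else terms and recursively defined partial functions. As in [13], the definitions generated by a grammar must be monotone.

Expand words with the constant $0$ and the cyclic successor function $\mathit{suc}$. An *example* is a pair $(w,i)$, where the output $i$ is a position of $w$. Terms cannot refer to the output. Let $\mathrm{Solv}(G)$ be the class of finite sets of examples on which some term of $G$ returns the specified outputs. Put $\|S\|_d=\sum_{(w,i)\in S}|w|^d$.

**Theorem 9.** *A class $K$ equals $\mathrm{Solv}(G)$ for a grammar over some $\mathsf{FO\text{-}LFP\text{-}FUN}(k,k')$ if and only if $K$ is hereditary, every member of $K$ is the graph of a finite partial function, and $K$ is decidable in time $2^{O(\|S\|_d)}$ for some $d$.*

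*Proof.* The first two conditions are clearly necessary. For the third, repeat Lemma 1. Environments now also contain partial functions, and table entries may be domain elements or undefined. An increasing chain of partial functions on at most $n^k$ arguments stabilizes within $n^k$ steps, so states still have polynomially many bits. The root must carry the specified output.

For sufficiency, view $(w,i)$ as a word over $\Sigma\times\{0,1\}$ in which only position $i$ is marked. Theorem 5 gives a grammar $G'$ with $\mathrm{Con}(G')=K$. Take a fresh variable $x_0$. Replace $P_{(\sigma,1)}(v)$ by $P_\sigma(v)\wedge v=x_0$, and replace $P_{(\sigma,0)}(v)$ by $P_\sigma(v)\wedge v\ne x_0$. A sentence $\varphi$ becomes a formula $\varphi^*(x_0)$ that holds at $i$ in $w$ exactly when $(w,i)\models\varphi$. Let $G$ generate the terms
$$\mathsf{let}\ g(x_0)=_{\mathsf{lfp}}\mathsf{ite}\bigl(\varphi^*,\,x_0,\,g(\mathit{suc}(x_0))\bigr)\ \mathsf{in}\ g(0).$$
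Such a term returns the least $i$ with $(w,i)\models\varphi$, and is undefined if there is none. The set defined by $\varphi$ is a partial function, so it equals the graph of the term. The graphs of the terms are thus exactly the members of $K$, and $\mathrm{Solv}(G)=K$. ∎

## 8 Lower Bounds

In this section $\Sigma=\{0,1\}$. For $L\subseteq\Sigma^+$, let $K_L=\{\varnothing\}\cup\{\{w\}:w\in L\}$. Then $K_L\in\mathsf{HE}_d$ exactly when $L\in\mathrm{DTIME}(2^{O(n^d)})$.

### 8.1 Limits on Simplifying and Classifying Grammars

**Theorem 10.** *For each $k\geq2$ there are grammars over $\mathsf{FO}(k+3)$ and over some $\mathsf{FO\text{-}DEF}(k+1,k')$ whose class of realizable sets of words is not that of any $k$-variable first-order grammar, even one with nonrecursive definitions. Each of their sentences is equivalent on words to an $\mathsf{FO}(2)$ sentence.*

*Proof.* The time hierarchy theorem gives $L$ with $K_L\in\mathsf{HE}_{k+1}\setminus\mathsf{HE}_k$. Apply the constructions of Theorems 5 and 6, and then Lemma 1. Every sentence is equivalent to $\mathsf{false}$ or to some $\chi_w$. ∎

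**Theorem 11.** *Let $L$ be a language in EXPTIME that is nonempty and has a nonempty complement. There is a fixed $\mathsf{FO}(3)$ grammar whose separator realizability problem is polynomial-time many-one equivalent to $L$. The input may contain positive and negative examples that are arbitrary structures of the signature.*

*Proof.* Pad $L$ to an equivalent language $L'\subseteq\Sigma^+$ in $\mathrm{DTIME}(2^{O(n)})$. Apply Theorem 5 to $K_{L'}$, and conjoin every sentence with the three-variable axioms for word structures. An instance with no positive examples is realizable. Any other instance is realizable exactly when all positive examples are isomorphic to one word $w$, no negative example is isomorphic to $w$, and $w\in L'$. All but the last condition can be tested in polynomial time, which gives both reductions. ∎

Ladner [15] showed that every decidable problem outside P has a problem strictly below it, under polynomial-time reductions, that is also outside P. Hence separability for some fixed grammar is neither in P nor EXPTIME-complete. If $\mathrm P\ne\mathrm{NP}$, then for some fixed grammar it is NP-intermediate.

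**Theorem 12.** *Given an $\mathsf{FO}(3)$ grammar $G$ over words, it is $\Sigma^0_2$-complete to decide whether $\mathrm{Con}(G)$ has finite VC dimension.*

*Proof.* Given a deterministic Turing machine, let $K$ contain all finite sets of canonical encodings of its accepting computations. Then $K\in\mathsf{HE}_1$, and we can compute the grammar of Theorem 5. Its VC dimension is the number of inputs that the machine accepts. Finiteness of that number is $\Sigma^0_2$-complete. The problem is in $\Sigma^0_2$ because shattering of a given finite set is decidable by [13]. ∎

### 8.2 Tightness and Open Problems

The bound stated in [13] is exponential in a polynomial of the whole sample. A characterization needs the additive exponent.

**Proposition 13.** *Some hereditary class of finite sets of words is in EXPTIME but is not $\mathrm{Real}(G)$ for any grammar over any $\mathsf{FO\text{-}LFP}(k,k')$.*

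*Proof.* Take $L\in\mathrm{DTIME}(2^{m^3})\setminus\mathrm{DTIME}(2^{O(m^2)})$. For $x$ of length $m\ge1$, let $S_x$ consist of binary encodings of the triples $(m,i,x_i)$ for $1\le i\le m$. Let $K$ contain all proper subsets of all the sets $S_x$, together with those $S_x$ for which $x\in L$.

This class is hereditary and in EXPTIME, and $S_x\in K$ if and only if $x\in L$. But $\|S_x\|_d=O(m\log^dm)$. So $K$ lies in no $\mathsf{HE}_d$, and Lemma 1 applies. ∎

**Proposition 14.** *For a grammar $G$ over $\mathsf{FO}(d+1)$, the language $\{w:\{w\}\in\mathrm{Real}(G)\}$ is in $\mathrm{DSPACE}(2^{n^d})$. Hence $d+2$ cannot be lowered in Theorem 5 unless $\mathrm{DTIME}(2^{O(n^d)})\subseteq\mathrm{DSPACE}(2^{n^d})$.*

*Proof.* Put $G$ in negation normal form, with at most one literal, connective or quantifier per production. Give each quantifier production its own nonterminal, with no other productions. For a nonterminal $B$ and a set $U$ of assignments, call $(B,U)$ *good* if some formula derived from $B$ holds throughout $U$.

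Goodness is generated by the following rules. A literal is tested directly. A production $B\to B_1$ or $B\to B_1\wedge B_2$ passes $U$ on. A disjunction splits $U$ between its children. A universal quantifier on $x_i$ passes on the full cylinder over the projection of $U$ that forgets $x_i$. An existential quantifier passes on some set with that projection.

For a quantifier nonterminal, goodness depends only on the projection. So these pairs fit in a table of $O(2^{n^d})$ bits, which we fill by iteration from the empty table. To update an entry, try each permitted set for the child. Search for a derivation that uses only the quantifier-free rules and ends in literals or current table entries.

Along a branch of such a derivation the sets only shrink, and no pair needs to repeat. The depth is therefore $O(n^{d+1})$, and depth-first search takes polynomial space. A final search of the same kind handles the start symbol. For the second claim, apply the first to a grammar for $K_L$. ∎

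**Open Problems.** For a fixed $k\ge3$, the classes realized by plain $\mathsf{FO}(k)$ grammars over words include $\mathsf{HE}_{k-2}$ and are included in $\mathsf{HE}_k$. We have not determined them exactly. We also have not characterized the labeled samples of grammars of sentences in general; §7 shows that a further condition is needed.

## 9 Further Results: Second-Order Logic

A doubly exponential algorithm is given in [13] for $\mathsf{SO}(k,k')$, second-order logic with $k$ individual variables and $k'$ relation variables. It too has a converse, and no type codes are needed.

**Theorem 15.** *A class $K$ of finite sets of $\tau$-structures equals $\mathrm{Real}(G)$ for a grammar over some $\mathsf{SO}(k,k')$ if and only if the following hold: $K$ is hereditary; membership of $S$ depends only on the set of isomorphism types in $S$; and membership is decidable in time $2^{2^{\mathrm{poly}(n)}}$ for sets of pairwise nonisomorphic structures of size at most $n$.*

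*Proof.* For necessity, tables have $2^{\mathrm{poly}(n)}$ bits and there are $2^{\mathrm{poly}(n)}$ isomorphism types. The product automaton thus has doubly exponential size.

For sufficiency, choose $e$ at least the largest arity in $\tau$, and so large that the time bound is $2^{O(2^{n^e})}$. Given $A$ and a linear order $<$ on it, form a word $J(A,<)$ whose positions are the subsets of $A^e$, ordered as binary numbers. The letter at a singleton $\{\bar a\}$ lists the atomic formulas true of $\bar a$. All other letters are blank. These words have length $2^{|A|^e}$, and they can be recognized and decoded in polynomial time.

Let $K'$ contain the finite sets of such words whose structures form a member of $K$. Then $K'\in\mathsf{HE}_1$. In its grammar from Theorem 5, replace variables by $e$-ary relation variables and atoms by their first-order definitions. Prefix each sentence with an existential quantifier over linear orders.

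The translation of $\varphi$ holds in $A$ exactly when $J(A,<)\models\varphi$ for some order. So $S$ is realizable exactly when its members can be ordered to give a set in $K'$, that is, when $S\in K$. ∎

## 10 Related Work

*Learning with Grammars.* The closest work is that of Krogmeier and Madhusudan [13]. It supplies the problems, the automata behind Lemma 1, and the idea of letting examples check parts of a computation spelled out by a sentence. Their meta-theorem [14] extends the decidability argument to other languages. Neither paper characterizes the classes that grammars realize. Benedikt and Mansutti [3] study fitting in a different setting, with logically defined hypothesis classes over infinite structures.

*Hardness of Intersection.* Distributing a tape among automata goes back to Kozen [11]. Intersection nonemptiness for tree automata is EXPTIME-complete (see Seidl [16]), and Swernofsky and Wehar [17] give unconditional time lower bounds for it. Caulfield et al. [4] transfer this hardness to syntax-guided synthesis. Kozik [12] obtains EXPTIME-completeness of composition for a fixed finite set of functions. In these reductions the instance contains every participant that the simulation needs. Lemma 3 removes that assumption, which is what gives equality with a prescribed class.

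*Descriptive Complexity.* Abiteboul, Vardi and Vianu [1] capture EXPTIME on ordered structures by an alternating fixed point logic and treat unordered structures through relational complexity. The case of a single example, which is all that Theorems 10 and 11 need, is close in spirit to their result. Our type codes are a presentation of the Abiteboul–Vianu invariants [2, 6]. The one-occurrence assignments of §5.2 follow Immerman's quantifier blocks [8]. Unfolding a fixed induction with finitely many variables, as in Lemma 7, is also standard [10].

## 11 Conclusion

The automata-theoretic method shows that the positive samples fitted by a grammar form a hereditary class with a particular time bound. We have shown that, once the number of variables may vary, these two properties describe such classes completely. A stronger general statement about these classes must therefore restrict the grammars or the examples. Finding the additional condition that governs labeled samples is a natural next step.
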